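# Implicit Regularization in Deep Matrix Factorization Can Require Tower-Small Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow over a matrix factorization is believed to prefer low rank once its initialization is small enough. Depth is believed to make "small enough" a mild requirement: polynomial, where depth two needs exponential. We show that for non-commuting measurements no fixed number of exponentials suffices, at any depth. We construct sensing problems, with coefficients from a fixed finite set, in which gradient flow from scaled identity recovers the ground truth as the initialization vanishes. Yet the reconstruction error stays above a constant until the initial product is smaller than the reciprocal of a tower of exponentials whose height is linear in the dimension. The same problem works for all depths $N\ge2$. The failure concerns the final solution, which fits the data exactly, so longer training does not repair it.

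## 1 Introduction

In matrix sensing, one is given symmetric matrices $A_1,\dots,A_m\in\mathbb R^{d\times d}$ and labels $y_i=\langle A_i,W^*\rangle$, and seeks a low-rank positive semidefinite (PSD) ground truth $W^*$. A depth-$N$ factorization runs gradient flow on

$$\phi(W_1,\dots,W_N)=\ell(W_N\cdots W_1),\qquad \ell(W)=\tfrac12\sum_i\big(y_i-\langle A_i,W\rangle\big)^2,\qquad W_j(0)=\alpha I. \tag{1}$$

We write $W(t)$ for the product matrix, so that $W(0)=\alpha^NI$, and $W_\infty(\alpha)$ for its limit as $t\to\infty$.

Extending Gunasekar et al. [7], Arora, Cohen, Hu and Luo [3] proved that for commuting measurements, $\lim_{\alpha\to0}W_\infty(\alpha)$ minimizes the nuclear norm at every depth, provided that it exists and fits the data. For other measurements, their experiments show gradient descent giving up nuclear norm in exchange for lower rank. At depths 3 and 4 this happened at ordinary initialization scales, and reducing the scale had no visible effect. They suggested that depth 2 could catch up only at far smaller scales.

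Later work made this advantage quantitative. Commuting measurements reduce (1) to a diagonal network. There, for each $N\ge3$, the nuclear norm of $W_\infty(\alpha)$ is within a factor $1+\delta$ of its limiting value $Q$ once $\alpha^N/Q$ is polynomially small in $d/\delta$ [4]. For general measurements, Li, Luo and Lyu [9] identified a weaker dependence on $\alpha$ as the benefit of depth.

How much of this survives in the worst case? Suppose that the limit $\alpha\to0$ recovers $W^*$. Does a polynomially small initialization, or at least an exponentially small one, come close?

### 1.1 Paper overview

Section 2 answers negatively. We build a problem with $k$ ambiguous components, all of which are recovered in the limit. At scale $\alpha$, at most $\log^*(\alpha^{-N})$ of them are recovered, where $\log^*$ is the iterated logarithm. The others settle near a minimum nuclear norm configuration of high rank.

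Section 3 analyzes the dynamics. Recovery requires a sequence of singular vectors to rotate one after another, and each waits exponentially longer than its predecessor. Meanwhile, small singular values grow on a time scale set by $\alpha$. If they become large first, they fit the data in another way and block the remaining rotations permanently. Complete proofs are in the appendices.

## 2 How small must the initialization be?

### 2.1 A sensing problem on a comb

Fix integers $k,n\ge1$. The *comb* is a tree with spine vertices $a_1,\dots,a_k$ and leaves $a_1',\dots,a_k'$. Its root is $a_1$. The children of $a_j$ are $a_j'$ and, if $j<k$, also $a_{j+1}$. The parent of $v$ is denoted $\pi(v)$.

Every vertex $v$ owns three coordinates. They carry a $2\times2$ diagonal block and a diagonal entry of $W$, which we write as

$$P_v=\begin{pmatrix}X_v&B_v\\B_v&4p_v\end{pmatrix}\qquad\text{and}\qquad s_v .$$

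Every leaf owns $n$ more coordinates, called its *guard*, and $\zeta_v$ is the trace of $W$ on them. The dimension is therefore $d=k(n+6)$. We set $\zeta_v=0$ on the spine and $X_{\pi(a_1)}=0$. Off-diagonal entries are always read from the symmetric part of $W$.

Let $\varepsilon=1/100$ and $w_v=1+\varepsilon\cdot\#\{\text{children of }v\}$. Let $b>0$ be a small absolute constant, let $\omega$ be the larger eigenvalue of $\left(\begin{smallmatrix}2&b\\b&3/4\end{smallmatrix}\right)$, and let $\beta=2b/\omega$. Define

$$\begin{aligned}2\ell(W)=\sum_v\Big[&(3-w_v)(1-X_v-p_v)^2+(w_v-\varepsilon)(1-p_v-\zeta_v)^2+\varepsilon(1-X_{\pi(v)}-p_v-\zeta_v)^2\\&+\tfrac{w_v}{2}B_v^2+\omega(1-s_v-\beta B_v)^2\Big]+\sum_{(i,j)\in\Omega}W_{ij}^2 .\end{aligned}\tag{2}$$

Here $\Omega$ consists of all pairs $i<j$, except the positions of the $B_v$ and the pairs of two guard coordinates. Each square is one symmetric measurement. There are $O(kd)$ measurements, and their entries and labels lie in a finite set that does not depend on $k$ or $n$. They can be replaced by linearly independent measurements with the same loss, and hence the same flow.

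Let $W^*$ be the diagonal matrix with $P_v=\operatorname{diag}(0,4)$ and $s_v=1$ for all $v$, and with zeros on the guards.

**Proposition 1.** *The matrix $W^*$ is the unique PSD solution of $\ell(W)=0$ of minimum rank. Its rank is $4k$ and its nuclear norm is $10k$. The minimum nuclear norm of a PSD solution is $8k$.*

*Proof.* A PSD solution is the direct sum of a diagonal matrix and a PSD matrix on the guard coordinates. It has $s_v=1$ everywhere and $P_v=\operatorname{diag}(0,4)$ on the spine. The remaining conditions are

$$X_v=\zeta_v=1-p_v,\qquad p_v\in[0,1]\qquad\text{for each leaf }v. \tag{3}$$

Its rank is thus at least $4k$, with equality exactly when all $p_v=1$. Its trace is $8k+2\sum_{\text{leaves}}p_v$. ∎

### 2.2 Recovery needs a tower at every depth

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Let $\log^*x$ be the least $j$ with $\operatorname{tow}(j)\ge x$.

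**Theorem 1.** *There are absolute constants $b,\alpha_0>0$ such that, for all $k,n\ge1$ and every depth $N\ge2$, the flow (1) with loss (2) has the following properties.*

1. *For $0<\alpha\le\alpha_0/n^3$, the limit $W_\infty(\alpha)$ exists, is PSD and has zero loss.*
2. *$\lim_{\alpha\to0}W_\infty(\alpha)=W^*$.*
3. *If $0<\alpha\le\alpha_0/n^3$ and $J:=\log^*(\alpha^{-N})\le k$, then*
$$\frac{\|W_\infty(\alpha)-W^*\|_F}{\|W^*\|_F}\ \ge\ \frac23\sqrt{1-\frac Jk}\,.$$
*Moreover, $W_\infty(\alpha)$ has at least $n(k-J)$ singular values of size at least $1/(2n)$, and $\|W_\infty(\alpha)\|_*\le8.01k+2J$.*

*Proof sketch (full proof in Appendix B.7).* Parts 1 and 2 are Lemmas 1 and 6 below. Lemmas 4 and 5 show that every leaf $a_j'$ with $j\ge J$ ends with $p_v\approx0$. Part 3 then follows from (3). ∎

Taking $n=1$ gives the following.

**Corollary 1.** *In dimension $d=7k$, at every depth, vanishing initialization recovers $W^*$. However, the relative error exceeds $0.47$ for every $\alpha\le\alpha_0$ with $\alpha^N\ge1/\operatorname{tow}(\lfloor d/14\rfloor)$.*

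Taking $n=k$ shows the effect on rank. The limit has rank $O(\sqrt d)$, while the output has rank $(1-o(1))d$ whenever $J=o(k)$. In this regime the output also nearly minimizes the nuclear norm, as if the measurements commuted.

The proof shows more: outputs for different depths and scales nearly agree on every leaf beyond the first few. Since $J\le5$ for all $\alpha^N\ge2^{-65536}$, a sweep over initialization scales would appear to have converged when $k$ is large, and would point to the wrong limit.

## 3 Dynamical analysis

Throughout, $\alpha\le\alpha_0/n^3$. We use three small absolute constants $\rho$, $b$ and $\alpha_0$, chosen in this order. The constants $c,C,K$ and those in $O(\cdot)$ are independent of these three, and of $k,n,N,\alpha$.

**Lemma 1.** *For all $t$, the matrix $W(t)$ is positive definite and block diagonal, with blocks $P_v$, $s_v$ and $z_vI_n$, where $\zeta_v=nz_v$. It satisfies $\|P_v\|_2\le12$, $s_v\le2$ and $\zeta_v\le1$. It converges to a matrix of zero loss.*

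*Proof sketch (full proof in Appendix B.1).* The vector field points inward at the stated bounds. An eigenvalue cannot tend to zero while increasing, and this gives the optimality conditions over the PSD cone. ∎

Put $G=-\nabla\ell(W)$, and define

$$h_v=\varepsilon X_{\pi(v)}+\zeta_v,\qquad F_v=\varepsilon\sum_{u\text{ child of }v}(p_u+\zeta_u),\qquad \xi_v=1-s_v,\qquad r_v=\xi_v-\beta B_v .$$

We drop the index $v$ when it is clear. The matrix $G$ has the same block form as $W$. By (2), its entries on $P_v$, on $s_v$ and on the guard are

$$\begin{gathered}G_{11}=2(1-X)-(3-w)p-F,\qquad 4G_{22}=3(1-p)-(3-w)X-h,\\ G_{12}=-\tfrac w4B+br,\qquad G_s=\omega r,\qquad G_z=1-p-h .\end{gathered}\tag{4}$$

Lemma 1 gives $\|G\|_2\le C$.

Let $\sigma\ge\tau$ be the eigenvalues of $P_v$, and let $(\cos\theta,\sin\theta)$ be its top eigenvector. In this eigenbasis, let $G_\sigma,G_\tau$ be the diagonal entries of the block of $G$, and let $G_\theta$ be its off-diagonal entry. With $\gamma=1-2/N$, the singular value and singular vector equations of [3] become (see Appendix A)

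$$\dot x=Nx^{1+\gamma}G_x\quad(x=\sigma,\tau,s,z),\qquad\quad \dot\theta=\mu G_\theta,\quad \mu=\frac{\sigma+\tau}{\sigma^{2/N}-\tau^{2/N}} .\tag{5}$$

We have $G_\theta=(G_{22}-G_{11})\sin\theta\cos\theta+G_{12}\cos2\theta$. Substituting (4), along with $B=(\sigma-\tau)\sin\theta\cos\theta$ and $X-4p=(\sigma-\tau)\cos2\theta$, gives the exact identity

$$G_\theta=\tfrac14\sin\theta\cos\theta\,\big[-h-5(1-X)+9p+4F\big]+br\cos2\theta .\tag{6}$$

Similarly,

$$G_\sigma=2(1-\sigma)+O\big(\theta^2+b|\theta r|+\tau+F\big),\qquad F_v=O\Big(\max_{u\text{ child of }v}(\theta_u^2+\tau_u+\zeta_u)\Big).\tag{7}$$

Identity (6) explains the design. At $P_v=\operatorname{diag}(1,0)$ with $F_v=0$, its bracket equals $-h_v$. So the angle contracts exponentially while the parent is near $\operatorname{diag}(1,0)$. Once the parent has rotated to $\operatorname{diag}(0,4)$, the contraction stops, but no linear instability takes its place.

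To measure time, we use the change of variables underlying the proof of Theorem 2 in [3]:

$$H(x)=\int_x^1\frac{dy}{Ny^{1+\gamma}},\qquad\text{so that}\qquad \frac{d}{dt}H(x)=-G_x .$$

Let $L=H(\alpha^N)$, define $\eta$ by $H(\eta)=L/4$, and put $\bar\eta=n\eta$. Appendix A shows that $L\le\alpha^{-N}$ and that, uniformly in $N$ and $n$,

$$L\to\infty,\qquad \bar\eta L\to0,\qquad\eta^{2/N}\to0\qquad\text{as }\alpha_0\to0 .\tag{8}$$

Finally, let $D_v=\max\{|\theta_v|,|\xi_v|,|1-\sigma_v|\}$ measure the distance of $v$ from its unrotated state. For a set $U$ of vertices, let $D_U=\max_{v\in U}D_v$.

**Lemma 2.** *There are times $0<t_0<t_1\le L$ and an absolute constant $c_0\in(0,1]$ such that, for every $v$:*

- *(a) At $t_0$, we have $\sigma_v,s_v\le\rho$, $\ H(\sigma_v),H(s_v)\le C/\rho$ and $b/2\le\theta_v\le b$.*
- *(b) On $(0,t_1]$, we have $\sigma_v>\tau_v$ and $|\theta_v|\le\rho$. Also, $D_v(t_1)\le\rho$.*
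- *(c) On $[0,t_1+c_0L]$, we have $\tau_v,z_v<\eta$.*

*Proof sketch (full proof in Appendix B.2).* By the choice of $\omega$, all the $\sigma_v$ and $s_v$ leave the origin at the same rate. The $\tau_v$ and $z_v$ grow more slowly. ∎

### 3.1 A tower of waiting times

**Lemma 3.** *There are constants $c\in(0,1]$ and $K\ge 1$ with the following property. Let $U$ be a set of vertices closed under taking children, and let $I$ be an interval starting at $t'$. Assume that on $I$, $\tau_v\le\eta$ for all $v\in U$, and $z_u\le\eta$ for every leaf $u$ whose parent is in $U$.*

- *(a) If $K\bar\eta\le\lambda\le\rho$ and $D_U(t')\le\lambda$, then $D_U\le3\lambda$ on $I\cap[t',t'+c/\lambda]$.*
- *(b) Suppose that on $I$, $D_U\le4\rho$ and $h_v\ge\varepsilon/2$ for all $v\in U$. Then for $t\in I$ and $v\in U$,*
$$|\theta_v(t)|\le D_U(t')e^{-c(t-t')},\qquad D_U(t)\le\max\{D_U(t')e^{-c(t-t')},\,K\bar\eta\}.$$

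*Proof sketch (full proof in Appendix B.3).* The linear coupling between $\theta$ and $\xi$ only drives $\xi-\beta\theta$ toward zero, so sustained growth of the angle is at most quadratic. A positive $h_v$ adds linear contraction. ∎

A vertex held for time $T$ thus stays in place for a further time of order $e^{cT}$. Let $U_j$ be the subtree rooted at $a_j$. Let $T_j$ be the largest $T\le c_0L$ such that $D_{U_j}\le4\rho$ on $[t_1,t_1+T]$.

**Lemma 4.** *For $1\le j\le k$, we have $T_j\ge\min\{c_0L,\operatorname{tow}(j)\}$.*

*Proof sketch (full proof in Appendix B.4).* Alternate the two parts of Lemma 3 along the spine. ∎

### 3.2 From delay to permanent failure

A delay alone says nothing about $W_\infty(\alpha)$. A leaf could rotate later, or it could reach $\operatorname{diag}(0,4)$ by growing its second eigenvalue. The guard rules out both.

**Lemma 5.** *If $T_j=c_0L$, then the leaf $v=a_j'$ satisfies $\tau_v(t)<\eta$ for all $t$, and $\theta_v(t)\to0$.*

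*Proof sketch (full proof in Appendix B.5).* The guard becomes large before the leaf can rotate, and from then on it holds the leaf regardless of the parent. The quantity $4H(\tau)-H(\sigma)-H(z)$ is nearly conserved, which keeps $\tau$ small. ∎

### 3.3 Recovery in the limit

**Lemma 6.** *For fixed $k,n,N$, we have $W_\infty(\alpha)\to W^*$ as $\alpha\to0$.*

*Proof sketch (full proof in Appendix B.6).* Any limit of the trajectories, shifted by $t_0$, has rank-one blocks and empty guards. By induction from the root, all of its blocks rotate. Stability of minimizers then lets us exchange the limits in $t$ and $\alpha$. ∎

## 4 Related work

The dependence of implicit regularization on the initialization scale is best understood for diagonal models. Gissin et al. [6] and Woodworth et al. [16] found exponentially small scales to be necessary at depth 2, with much milder requirements at larger depth. Chou, Maly and Rauhut [4] gave the bounds quoted in the introduction. Wind, Antun and Hansen [15] obtained rates for the solution itself, with constants that depend on the instance. Matt and Stöger [11] proved matching upper and lower bounds, of order $\alpha^N$ for $N\ge3$ in our normalization. We know of no earlier non-elementary lower bound on the required scale at any depth.

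For non-commuting measurements, the closest work is [9]. It relates vanishing initialization to greedy low-rank learning, refutes the nuclear norm conjecture of [7], and gives evidence that deep models need only polynomially small initialization. Its theorems assume spectral gaps and have instance-dependent constants, so they do not conflict with Theorem 1. The same is true of recovery guarantees under restricted isometry [8, 14]. Razin and Cohen [12] showed that the bias need not minimize any norm. Shin and Yun [13] proved that depth promotes low rank for block-diagonal observations.

The idea that time spent near one saddle contracts the coordinate needed to leave the next comes from Du et al. [5]. Their saddles are strict, and their conclusion is an exponential running time. We use degenerate saddles, realize them in a full-dimensional factorization of a convex quadratic loss, and convert the delay into a change of the final solution.

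## 5 Conclusion

For commuting measurements, the limit studied in [3] describes the nuclear norm of deep factorizations at polynomially small initialization. Without commutativity, it can misrepresent the error, the rank and the nuclear norm down to tower-small scales, and depth does not prevent this.

Our example is a worst case. It uses gradient flow from scaled identity, as Theorem 2 of [3] does, and its coefficients are tuned to create exact degeneracies. We make no claim about random initializations or random measurements. Whether a tower-small initialization always suffices remains open.

## References

1. P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55, 2006.
2. S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML 2018.
3. S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. arXiv:1905.13655.
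4. H.-H. Chou, J. Maly and H. Rauhut. More is less: inducing sparsity via overparameterization. arXiv:2112.11027.
5. S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.
6. D. Gissin, S. Shalev-Shwartz and A. Daniely. The implicit bias of depth: how incremental learning drives generalization. ICLR 2020.
7. S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. NeurIPS 2017.
8. Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT 2018.
9. Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. arXiv:2012.09839.
10. S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.
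11. H. Matt and D. Stöger. Linear regression with overparameterized linear neural networks: tight upper and lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143.
12. N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. arXiv:2005.06398.
13. B. Shin and C. Yun. Implicit bias and loss of plasticity in matrix completion: depth promotes low-rankness. arXiv:2603.04703.
14. D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS 2021.
15. J. Wind, V. Antun and A. Hansen. Implicit regularization in AI meets generalized hardness of approximation in optimization: sharp results for diagonal linear networks. arXiv:2307.07410.
16. B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT 2020.

## A Useful lemmas

The proofs rely on the following two published results.

**Lemma 7** ([2, Theorem 1 and its proof]). *Suppose the factors are balanced at initialization, meaning $W_{j+1}^\top W_{j+1}=W_jW_j^\top$. Then they remain balanced under gradient flow, $\|W_j\|_2^N=\|W\|_2$, and*

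$$\dot W=\sum_{j=1}^N(WW^\top)^{\frac{j-1}N}\,G\,(W^\top W)^{\frac{N-j}N},\tag{9}$$

*where zeroth powers equal $I$.*

**Lemma 8** ([10], [1]). *For the gradient flow of a real analytic function, every bounded trajectory has finite length and converges. Every local minimizer is Lyapunov stable: trajectories that start close enough to it remain in any prescribed neighborhood.*

If $W$ is PSD with eigenvalues $\lambda_i$, then in its eigenbasis (9) reads

$$\dot W_{il}=G_{il}\sum_{j=1}^N\lambda_i^{2(j-1)/N}\lambda_l^{2(N-j)/N}.\tag{10}$$

The sum is positive unless $\lambda_i=\lambda_l=0$. The diagonal entries give the first equation in (5), valid almost everywhere if eigenvalues collide. The off-diagonal entry of $\dot P_v$ is $(\sigma-\tau)\dot\theta$. Summing the geometric series gives the second equation whenever $\sigma>\tau\ge0$.

We next verify (8).

- If $N=2$, then $H(x)=\frac12\log(1/x)$. Hence $L=\log(1/\alpha)$ and $\eta=\alpha^{1/2}$.
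- If $N\ge3$, then $x^{-\gamma}=1+(N-2)H(x)$. Hence $\log(1/\alpha)\le L\le\alpha^{2-N}$ and $\eta\le4^{1/\gamma}\alpha^N\le64\alpha^N$.

In both cases $\eta L\le C\alpha^{1/3}$ and $\eta^{2/N}\le16\alpha^{1/2}$, which gives (8). The formulas for $H$ also give

$$H(x)\le1/x,\qquad x^{2/N}\ge e^{-2H(x)} .\tag{11}$$

## B Deferred proofs

### B.1 Proof of Lemma 1

The flow exists for all time because $\phi\ge0$. The right side of (9) is smooth on invertible matrices. At a positive definite matrix of the stated block form, it is symmetric and has the same form. By uniqueness, the form persists while $W$ is invertible. Since $\frac d{dt}\log\det W=N\operatorname{tr}(W^\gamma G)$ is bounded on bounded time intervals, $W$ stays invertible.

*Bounds.* Consider the first time that one of the three bounds is attained. If $s=2$, then $G_s<0$. If $\zeta=1$, then $G_z<0$. If $\sigma=12$, use (4) together with $X\ge\sigma\cos^2\theta$, $\ 4p\ge\sigma\sin^2\theta$, $\ B\sin\theta\cos\theta\ge0$ and $|\xi|\le1$. This gives

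$$G_\sigma\le2+b-12\big(2\cos^4\theta+\tfrac3{16}\sin^4\theta\big)\le2+b-\tfrac{72}{35}<0 .$$

Each case is a contradiction, so the bounds hold. In particular, $\varepsilon X_{\pi(v)}\le0.12$ and $F_v\le0.08$.

*Convergence.* By Lemmas 7 and 8, $W$ converges. The right side of (10) must vanish at the limit, so $G_\infty W_\infty=0$.

We claim that $G_\infty\preceq0$. First, no block $P_v$ tends to zero. Otherwise, by (4), its block of $G$ would eventually be positive definite, and $\operatorname{tr}P_v$ would increase. So each zero eigenvalue of $W_\infty$ is the limit of some $x\in\{\tau_v,s_v,z_v\}$ for which $G_x$ converges. The limit of $G_x$ cannot be positive, since $x>0$ would then eventually increase. This proves the claim.

By convexity, $0=\ell(W^*)\ge\ell(W_\infty)-\langle G_\infty,W^*-W_\infty\rangle\ge\ell(W_\infty)$. ∎

### B.2 Proof of Lemma 2

*Leaving the origin.* Let $\nu=\max_v\max\{\sigma_v,s_v\}$. Let $[0,t_0)$ be the maximal interval on which $\nu<\rho$ and all $z_v<\eta$. On it, by (4), the blocks of $G$ are within $O(\nu+\bar\eta)$ of

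$$\begin{pmatrix}2&b\\b&3/4\end{pmatrix},\qquad\omega,\qquad I_n .$$

All eigenvalues of $W$ therefore increase, and so does $\nu$.

At time zero, $\dot W=N\alpha^{2N-2}G$. So $\sigma_v>\tau_v$ for small $t>0$, and $\theta_v(0^+)$ is the angle of the top eigenvector of the corresponding block of $G$. By (6),

$$G_\theta=\cos2\theta\,\Big[b\big(1+O(\nu+\bar\eta)\big)-\tfrac58\big(1+O(\nu+\bar\eta)\big)\tan2\theta\Big].$$

For a suitable $C$, the angle starts inside the band $|\tan2\theta-\frac85b|\le Cb(\nu+\bar\eta)$. The field points into this band, and the band widens with time. So the angle stays in it while $\sigma>\tau$.

The center of the band is the top eigenvector of the displayed $2\times2$ matrix. Hence

$$G_\sigma,\,G_s=\omega+O(\nu+\bar\eta)\ge1.9,\qquad G_\tau,\,G_z\le1 .$$

In particular, $H(\tau)-H(\sigma)$ increases, so $\sigma>\tau$ persists. Since $H(\sigma)>0$, we get $t_0\le L/1.9$. Thus $H(\tau_v),H(z_v)\ge0.47L$ on $[0,t_0]$, and the interval ends because $\nu(t_0)=\rho$.

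Almost everywhere, $\dot\nu\ge N\nu^{1+\gamma}$. Therefore

$$\int_0^{t_0}\nu\,dt\le\int_0^1\frac{d\nu}{N\nu^\gamma}=\frac12 .$$

Also $\bar\eta t_0\le1$ by (8). So at $t_0$, all the numbers $H(\sigma_v)$ and $H(s_v)$ equal $L-\omega t_0+O(1)$. One of them equals $H(\rho)\le1/\rho$. Together with the band, this proves (a).

*Reaching the unrotated state.* Put $t_1=t_0+C'/\rho$, with $C'$ a large absolute constant. Since $\|G\|_2\le C$, each $H(x)$ changes at a bounded rate. For small $\alpha_0$ we thus have $t_1\le L$, and $H(\tau_v),H(z_v)\ge0.4L$ up to time $t_1$. The same rate bound gives (c) for a small $c_0$.

On $[t_0,t_1]$, $H(\sigma_v)$ is bounded above in terms of $\rho$. By (8) and (11), we then have $\sigma_v>\tau_v$, and $\mu_v$ is bounded in terms of $\rho$. By (6), $|G_\theta|\le C(|\theta|+b)$. Grönwall's inequality gives $|\theta_v|\le C_\rho b$, where $C_\rho$ depends only on $\rho$. We choose $b\le\rho$ so that this is at most $\rho$.

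Now (4) and (7) give

$$G_\sigma=2(1-\sigma)+O(\rho^2),\qquad G_s=\omega(1-s)+O(\rho^2),$$

with constants independent of $C'$. While $\sigma\le1/2$, $H(\sigma)$ decreases at rate at least $1/2$. So $\sigma$ reaches $1/2$ within time $C/\rho$ and stays above it. After that, $|1-\sigma|$ decays at an absolute exponential rate whenever it is at least $\rho$. The same holds for $s$. Taking $C'$ large gives (b). ∎

### B.3 Proof of Lemma 3

Take $t'=0$. While $D_U\le4\rho$, each $v\in U$ satisfies

$$\mu\in[\tfrac12,2],\qquad N\sigma^{1+\gamma}\ge1,\qquad \chi:=N\omega s^{1+\gamma}\ge1 .$$

It also satisfies $|B|\le(1+D_U)|\theta|$ and $B=\theta\,(1+O(D_U+\bar\eta))$. Equations (5)–(7) give

$$\begin{aligned}\dot\theta&=\mu\Big\{\sin\theta\cos\theta\,\big[-\tfrac h4+O(D_U+\bar\eta)\big]+b(\xi-\beta B)\cos2\theta\Big\},\\ \dot\xi&=-\chi\,(\xi-\beta B),\\ \dot\sigma&=N\sigma^{1+\gamma}\big[2(1-\sigma)+O(D_U^2+\bar\eta)\big].\end{aligned}\tag{12}$$

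*(a)* Work up to the first time that $D_U=3\lambda$. For large $K$ and small $\rho$, the error in the third equation is at most $\lambda$. Hence $|1-\sigma_v|\le2\lambda$.

For the other two variables, use the barriers

$$R(t)=\lambda\big(2-\tfrac12e^{-t}\big)+C_1\lambda^2t,\qquad S(t)=2\lambda e^{-t}+\beta(1+4\lambda)R(t).$$

Both exceed $\lambda$ at $t=0$, and both are below $3\lambda$ for $t\le1/(2C_1\lambda)$. We claim that $|\theta_v|<R$ and $|\xi_v|<S$ on this interval. Consider a first time of equality. The estimates are symmetric under $(\theta,\xi)\mapsto(-\theta,-\xi)$, so there are two cases.

- If $\xi=S$, then $\xi-\beta B>2\lambda e^{-t}$. So $\dot\xi<-2\lambda e^{-t}\le\dot S$.
- If $\theta=R$, then $\xi-\beta B\le2\lambda e^{-t}+C\lambda^2$. Since $h\ge0$, we get $\dot\theta\le4b\lambda e^{-t}+C\lambda^2$. This is less than $\dot R$ when $b<1/8$ and $C_1>C$.

Both cases are impossible. Thus $D_U<3\lambda$ up to time $1/(2C_1\lambda)$.

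*(b)* Let $M_v=\max\{|\theta_v|,|\xi_v|\}$. If $|\theta_v|$ attains this maximum, then (12) gives

$$\tfrac d{dt}|\theta|\le\mu\big[-(\tfrac\varepsilon8-C\rho)\,|\sin\theta\cos\theta|+2b|\theta|\big]\le-c|\theta| .$$

If $|\xi_v|$ attains it, then $\frac d{dt}|\xi|\le-|\xi|/2$. So $M_v$ decays at rate $c$, which is the first claim.

If $D_U>K\bar\eta$ and $D_U=|1-\sigma_v|$, then (12) gives $\frac d{dt}|1-\sigma_v|\le-|1-\sigma_v|$. Hence the upper right derivative of $D_U$ is at most $-cD_U$ whenever $D_U>K\bar\eta$. This gives the second claim. ∎

### B.4 Proof of Lemma 4

Let $c$ be the constant of Lemma 3, and take $\rho\le c^2/4$. By Lemma 2(c), the standing assumption of Lemma 3 holds on $[t_1,t_1+c_0L]$. We prove by induction that

$$T_j=c_0L\qquad\text{or}\qquad cT_j\ge\operatorname{tow}(j).$$

For $j=1$, this follows from Lemma 3(a) with $\lambda=\rho$.

For the step, note that $T_{j+1}\ge T_j$. So we may assume $cT_j\ge\operatorname{tow}(j)\ge2$. On $[t_1,t_1+T_j]$, every $v\in U_{j+1}$ has its parent in $U_j$, and therefore $h_v\ge\varepsilon/2$. By Lemma 3(b),

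$$D_{U_{j+1}}(t_1+T_j)\le\lambda:=\max\{4\rho e^{-cT_j},K\bar\eta\}\le\rho .$$

Lemma 3(a) then gives $T_{j+1}\ge\min\{c_0L,c/\lambda\}$. By (8), $c/(K\bar\eta)\ge c_0L$. So either $T_{j+1}=c_0L$, or

$$cT_{j+1}\ge\frac{c^2}{4\rho}\,e^{cT_j}\ge\operatorname{tow}(j+1).$$

Since $c\le1$, the lemma follows. ∎

### B.5 Proof of Lemma 5

Let $t_2=t_1+c_0L\le2L$. Let $t_*$ be the first time that $\tau_v=\eta$, or $\infty$ if there is none. By Lemma 2(c), $t_*>t_2$. We argue on $[0,t_*)$ and apply Lemma 3 with $U=\{v\}$. For this set, the lemma places no restriction on $z_v$.

*The leaf waits until time $4L$.* On $[t_1,t_2]$, both $v$ and its parent satisfy $D\le4\rho$. Lemma 3(b) gives

$$D_v(t_2)\le\lambda:=\max\{4\rho e^{-cc_0L},K\bar\eta\}.$$

By (8), $\lambda\le\rho$ and $c/\lambda\ge4L$. Lemma 3(a) therefore gives $D_v\le3\rho$ on $[t_2,4L]$. In particular, $|\theta_v|\le4\rho$ on $(0,4L]$.

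*The guard takes over.* Whenever $|\theta_v|\le4\rho$ and $\zeta_v\le1/2$, we have

$$G_z\ge\tfrac12-0.12-O(\rho^2+\eta)\ge\tfrac14 .$$

Now $H(z_v)$ starts at $L$ and is nonnegative. So $\zeta_v$ reaches $1/2$ by time $4L$, and it cannot fall below $1/2$ while $|\theta_v|\le4\rho$.

After time $4L$, Lemma 3(b) thus applies for as long as $D_v\le4\rho$. Its conclusion keeps $D_v\le3\rho$, so it applies until $t_*$. It gives $|\theta_v(t)|\le3\rho e^{-c(t-4L)}$. Whether or not $t_*$ exceeds $4L$, we obtain

$$\int_0^{t_*}|\theta_v|\,dt\le16\rho L+C .\tag{13}$$

*The second eigenvalue stays small.* At a leaf, $w=1$ and $F=0$. So (4) gives the exact relation

$$4G_{22}=G_{11}+G_z .$$

Since $G_\tau=G_{22}+O(|\theta|)$ and $G_\sigma=G_{11}+O(|\theta|)$, the function

$$\Phi=4H(\tau_v)-H(\sigma_v)-H(z_v)$$

satisfies $|\dot\Phi|\le C|\theta_v|$. It starts at $2L$. By (13), $\Phi\ge3L/2$ up to $t_*$, once $\rho$ and $\alpha_0$ are small.

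If $t_*$ were finite, then at that time $4H(\tau_v)=L$, $\ H(z_v)\ge0$ and $H(\sigma_v)\ge-1$. This would give $\Phi\le L+1$, a contradiction. So $t_*=\infty$, and $\theta_v\to0$. ∎

### B.6 Proof of Lemma 6

*A limiting trajectory.* Take any sequence $\alpha_i\to0$. By Lemmas 1 and 7, we may pass to a subsequence along which the factors at time $t_0(\alpha_i)$ converge. Run gradient flow from their limit, which is balanced, and call its product $\widehat W(t)$. By continuous dependence on initial conditions, the shifted factor trajectories converge to this one at every fixed $t$.

It follows that $\widehat W$ is PSD and block diagonal, and obeys the bounds of Lemma 1. By Lemma 2(c) and (8), it has $\tau_v=z_v=0$ at all times. By Lemma 2(a) and $\|G\|_2\le C$, it has $\sigma_v,s_v>0$ at all times, and $B_v(0),\xi_v(0)>0$.

We show that $\widehat W(t)\to W^*$. Until the last step, all variables refer to this trajectory.

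*Integrable quantities.* By Lemma 8, the trajectory converges and has finite length. As in B.1, $\sigma_v$ cannot tend to zero. Neither can $s_v$, since $G_s>0$ near $s=0$. Both are therefore bounded away from zero. By (5) and finite length, $G_\sigma$, $G_\theta$ and $r$ are absolutely integrable on $[0,\infty)$.

Define

$$f=2(1-X)-3p-F,\qquad g=3(1-X-p)-h .$$

They satisfy

$$2g-3f=3p+3F-2h .\tag{14}$$

Since $P_v$ has rank one, (4) gives

$$\begin{pmatrix}G_{11}&G_{12}\\G_{12}&G_{22}\end{pmatrix}\begin{pmatrix}\cos\theta\\\sin\theta\end{pmatrix}=\begin{pmatrix}f\cos\theta+br\sin\theta\\\frac14g\sin\theta+br\cos\theta\end{pmatrix}.$$

The left side has norm $(G_\sigma^2+G_\theta^2)^{1/2}$. So $\sqrt X\,f$ and $\sqrt p\,g$ are integrable. These two functions and $r$ also converge, and hence they tend to zero.

*Every block rotates.* We prove by induction from the root that $X_v$ is integrable and $p_v\to1$. At the root $h=0$. Elsewhere, $h=\varepsilon X_{\pi(v)}$ is integrable by induction, and so it tends to zero.

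Suppose that $\lim X>0$. Then $f$ is integrable and tends to zero. If also $\lim p>0$, then $g\to0$, which contradicts (14) because $F\ge0$. So $p\to0$, which means that $B\to0$ and $\cos2\theta\to1$.

The bracket in (6) equals $g-4f$. Differentiating $B=\sigma\sin\theta\cos\theta$ gives

$$\dot B=\Lambda B+b\,\sigma^{1+\gamma}\cos^2(2\theta)\,r,\qquad \Lambda=\frac{\dot\sigma}\sigma+\sigma^\gamma\cos(2\theta)\Big(\frac g4-f\Big).$$

By (14), $g\ge\frac32f-h$. Since $\cos2\theta$ is eventually positive, the negative part $\Lambda^-$ is integrable.

Let $Y=\min\{\beta B,\xi\}$, so that $Y(0)>0$.

- When $\beta B\le\xi$, we have $r\ge0$, and so $\dot B\ge\Lambda B$.
- When $\xi\le\beta B$, we have $r\le0$, and so $\dot\xi\ge0$.

Hence $\dot Y\ge-\Lambda^-Y$ almost everywhere while $Y>0$. It follows that

$$Y(t)\ge Y(0)\exp\Big(-\int_0^\infty\Lambda^-\Big)>0\qquad\text{for all }t.$$

This contradicts $B\to0$.

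Therefore $X\to0$, and $\lim p=\frac14\lim\sigma>0$. This forces $g\to0$, so $p\to1$. Then $\lim f\le-1$. Since $\sqrt X f$ is integrable, so are $\sqrt X$ and $X$. The induction is complete. Finally, $B\to0$ and $r\to0$ give $s\to1$. Thus $\widehat W(t)\to W^*$.

*Exchanging the limits.* The factors of $\widehat W$ converge to a global minimizer of $\phi$, which is Lyapunov stable by Lemma 8. Given a neighborhood $V$ of this minimizer, choose an open neighborhood $V'$ from which trajectories never leave $V$. The limiting trajectory lies in $V'$ at some finite time. So, for large $i$, the trajectory with initialization $\alpha_i$ also enters $V'$, and it stays in $V$ thereafter.

Hence $W_\infty(\alpha_i)\to W^*$ along the subsequence. The original sequence was arbitrary, so the lemma follows. ∎

### B.7 Proof of Theorem 1

Parts 1 and 2 are Lemmas 1 and 6.

For part 3, let $J\le j\le k$. Then $\operatorname{tow}(j)\ge\alpha^{-N}\ge L$, so Lemma 4 gives $T_j=c_0L$. By Lemma 5, the leaf $v=a_j'$ has $4p_v\le\eta$ in $W_\infty(\alpha)$. The loss is zero, so (3) gives

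$$X_v=\zeta_v=1-p_v\ge1-\eta/4 .$$

There are at least $k-J$ such leaves. Each contributes at least $17(1-\eta/4)^2\ge16$ to $\|W_\infty(\alpha)-W^*\|_F^2$. Since $\|W^*\|_F^2=34k$ and $16/34>4/9$, the error bound follows.

Each such leaf also contributes $n$ singular values equal to $\zeta_v/n\ge1/(2n)$. Finally, the nuclear norm is

$$8k+2\sum_{\text{leaves}}p_v\le8k+2J+\frac{k\eta}2\le8.01k+2J .\qquad∎$$
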